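# Restoration of uniqueness by a random clock for time-changed forward-backward control problems with scalar state and Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coupled forward-backward stochastic differential equations run on the inverse of a subordinator whose Lévy measure is infinite and has a log-convex tail. The forward state is scalar, its jumps have finite variation, and its volatility depends on the state only. The generator does not involve the martingale integrands. The volatility may vanish, even identically, provided that drift and volatility are never both small. For Lipschitz coefficients and smooth terminal data satisfying suitable bounds, we prove that a driftless subordinator makes the system uniquely solvable on every horizon, with no monotonicity condition. Uniqueness can fail for every subordinator with positive drift, when the clock is revealed in advance, and for two-dimensional states. For recursive control problems of the same type, with additive noise and a unique Lipschitz maximizer of the Hamiltonian, we deduce that the maximum principle is necessary and sufficient without any concavity in the state. A cash management problem illustrates the results.

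**AMS Subject Classification:** 60H10, 93E20, 49K45, 35R11

## 1 Introduction

The stochastic maximum principle reduces a control problem to a coupled forward-backward stochastic differential equation (FBSDE). That equation may have several solutions, and they need not all be optimal. Unique solvability is known on short horizons [1], under monotonicity [16] or other structural conditions [14], and for nondegenerate forward noise [13, 6]. Without such hypotheses it fails already for $dX_t=(2+Y_t)dt$, $Y_t=\phi(X_T)$. These are the characteristics of a Burgers equation, and they can cross.

Models of trapping and of intermittent market activity replace calendar time by the inverse $E$ of a subordinator $D$. Kobayashi [12] developed the corresponding stochastic calculus. A time change leaves the orbits of an autonomous forward equation unchanged, so one might expect it to leave this obstruction in place.

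The control theory of such systems has accordingly kept the classical hypotheses. Nane and Ni [15] and Zhang and Chen [19] obtained maximum principles for time-changed forward equations. Zhang and Chen [20, 21] solved fully coupled FBSDEs under monotonicity conditions when $D$ has positive drift. Chen, Ye and Chen [4], whose paper is our starting point, considered forward-backward control with Lévy noise and an inverse stable clock. Their sufficient condition requires a convex Hamiltonian, convex costs and a linear terminal condition. In [4] the backward equation is solved for each fixed path of $D$, and in [21] the path of the clock belongs to the initial $\sigma$-field.

We show that a clock which is *not* known in advance can remove the obstruction. Our system is

$$
\begin{cases}
dX_t=b(t,X_t,Y_t)\,dE_t+\sigma(X_t)\,dB_{E_t}+\displaystyle\int\gamma(t,X_{t-},Y_{t-},z)\,N(dz,dE_t),\quad X_0=x,\\[2mm]
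Y_t=\mathbb E\Big[\phi(X_T)+\displaystyle\int_t^Tg(r,X_r,Y_r)\,dE_r\ \Big|\ \mathcal G_t\Big].
\end{cases}\tag{1.1}
$$

Here $X$ is scalar, $Y$ takes values in $\mathbb R^d$, and the filtration $\mathcal G$ reveals the traps as they occur. The jumps have finite variation and are not compensated, so $b$ is the drift between jumps. In place of ellipticity we require

$$|b|+|\sigma|\ge c>0,\tag{1.2}$$

which allows $\sigma=\gamma=0$. Under the regularity assumptions of Section 2, and for infinite Lévy measures with log-convex tail, we prove a dichotomy:

> System (1.1) is uniquely solvable for all data satisfying (1.2) and all horizons if and only if $D$ has no drift.

Thus the Burgers example becomes well posed under every inverse $\alpha$-stable clock, however close $\alpha$ is to $1$, as long as $|\phi|\le1$. For the control problem of Section 2, the maximum principle then singles out exactly one control, and that control is optimal. We do not treat generators that depend on the martingale integrands, or volatilities that depend on $Y$.

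The closest earlier results concern scalar conservation laws with memory. Gripenberg and Londen [10] proved continuity for a Riemann problem. Gripenberg, Clément and Londen [9] obtained regularity for a time derivative of order $\alpha$ and a strictly increasing flux. Gripenberg [8] showed that discontinuities persist when an ordinary time derivative is added. Our theorem covers nonconservative systems, degenerate Brownian and jump noise, and all kernels in the class above.

The proof propagates a modulus of continuity, an idea of Kiselev, Nazarov and Volberg [11] that was extended to slightly supercritical equations in [5]. Our modulus is in the *time* variable. It is built from the Lévy measure, is preserved by a coalescing coupling of two clocks, and is transferred to the space variable through (1.2).

Section 2 states the problem and passes to operational time. Section 3 develops the coupling and proves the main results. Section 4 applies them to cash management.

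## 2 Problem formulation

Let $B$ be a Brownian motion, $N$ a Poisson random measure with intensity $\Pi(dz)ds$, and $D$ a strictly increasing subordinator with drift $\kappa\ge0$ and Lévy measure $\nu$. The three are independent, and $\{\mathcal F_s\}$ is their augmented natural filtration. Put

$$E_t=\inf\{s:D_s>t\},\qquad \mathcal G_t=\mathcal F_{E_t},\qquad k(r)=\nu(r,\infty),\qquad m(r)=\int_0^rk(q)\,dq .$$

The process $E$ is continuous. The $\sigma$-field $\mathcal G_t$ describes the clock up to the end of the current trap and no further. A *solution* of (1.1) is an adapted càdlàg pair with $Y$ bounded. We write $\|\cdot\|$ for the supremum norm and $C$ for constants whose value is unimportant.

**Assumption 2.1.** We have $\kappa=0$ and $k(0+)=\infty$, and $k$ is log-convex.

This holds for every driftless subordinator with infinite Lévy measure and completely monotone Lévy density, including the stable, tempered stable and gamma subordinators. Since $k$ is convex, $\nu$ has a nonincreasing density $n$.

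**Assumption 2.2.** The coefficients are deterministic, and for some $\rho\in L^1(\Pi)$:

(i) $b$, $\sigma$ and $g/(1+|y|)$ are bounded, $|\gamma(\cdot,z)|\le\rho(z)$, and $\phi\in C_b^2$;

(ii) when $y$ ranges over a bounded set, $b,\sigma,g$ are Lipschitz in $(t,x,y)$, and $\gamma(\cdot,z)$ is Lipschitz with constant $C\rho(z)$;

(iii) condition (1.2) holds at every $(t,x,y)$.

For the control problem, let $\mathcal U$ be a compact subset of a Euclidean space. An admissible control is a process $v(t)=v_{E_t}$, where $(v_s)$ is $\{\mathcal F_s\}$-progressive with values in $\mathcal U$. Controls that agree $dE\otimes d\mathbb P$-a.e. are identified. The state and the scalar recursive utility satisfy

$$
\begin{cases}
dX^v_t=f(t,X^v_t,v(t))\,dE_t+\sigma\,dB_{E_t}+\displaystyle\int\gamma(z)\,N(dz,dE_t),\quad X^v_0=x,\\[2mm]
Y^v_t=\mathbb E\Big[\phi(X^v_T)+\displaystyle\int_t^Tl(r,X^v_r,Y^v_r,v(r))\,dE_r\ \Big|\ \mathcal G_t\Big],
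\end{cases}\tag{2.1}
$$

where $\sigma$ is constant and $\gamma\in L^1(\Pi)$.

**Problem 2.1.** Maximize $Y_0^v$ over the admissible controls.

The Hamiltonian is $H(t,x,y,q,v)=qf(t,x,v)+l(t,x,y,v)$.

**Assumption 2.3.**

(i) $f$ and $l(t,x,0,v)$ are bounded, $f,l,f_x,l_x,l_y$ are Lipschitz in all variables, and $\phi\in C_b^3$.

(ii) $|\sigma|+\inf|f|>0$.

(iii) $H(t,x,y,q,\cdot)$ has a unique maximizer $\hat v(t,x,y,q)\in\mathcal U$, and $\hat v$ is Lipschitz when $(y,q)$ ranges over a bounded set.

No concavity in $(x,y)$ is imposed on $H$ or $\phi$.

### 2.1 Preliminaries

We use two standard facts. Let $Z$ be a driftless Lévy process with values in $[0,\infty)^j$ and Lévy measure $\Lambda$. Let $F$ be bounded, continuous, and Lipschitz near $0$. Then, as $s\downarrow0$,

$$\frac{Z_s}{s}\to0\ \text{ a.s.},\qquad \frac{\mathbb EF(Z_s)-F(0)}{s}\to\int\big(F-F(0)\big)\,d\Lambda .\tag{2.2}$$

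The first limit is [3, Proposition III.8]. For the second, split $F$ into a bounded Lipschitz function and a function vanishing near $0$. Apply the compensation formula to the former and [17, Corollary 8.9] to the latter.

**Lemma 2.1.** For every $\lambda>0$, the function $a\mapsto\mathbb Ee^{\lambda E_a}$ is finite and continuous on $[0,\infty)$. Under Assumption 2.1 it is locally Lipschitz on $(0,\infty)$.

*Proof.* The Laplace exponent $\Phi$ of $D$ is unbounded, and $\mathbb P(E_a>s)\le e^{\theta a-s\Phi(\theta)}$ for every $\theta>0$. This gives finiteness, and continuity follows by dominated convergence.

Let $U=\int_0^\infty\mathbb P(D_s\in\cdot)\,ds$. Then $\mathbb Ee^{\lambda E_a}=\sum_{j\ge0}\lambda^jU^{*j}[0,a]$. By a theorem of Hawkes [18, Chapter 11], if the Lévy measure is infinite and its tail is log-convex, then $U$ has a nonincreasing density $U'$. Among $j$ numbers with sum $a$, one is at least $a/j$. The density of $U^{*j}$ at $a$ is therefore at most

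$$j\,U'(a/j)\,U^{*(j-1)}[0,a]\le j^2a^{-1}\,U[0,a]\,U^{*(j-1)}[0,a].$$

After multiplication by $\lambda^j$, these bounds are summable locally uniformly in $a>0$. ∎

For a starting time $t\ge0$, write $D^t_s=t+D_s$ and $\tau=\tau_t=\inf\{s:D_s^t\ge T\}=E_{(T-t)^+}$.

**Lemma 2.2** (Grönwall inequality)**.** Let $\Upsilon\ge0$ be bounded and progressive. Suppose that, for each $s$,

$$\Upsilon_s\le a+C\,\mathbb E\Big[\int_s^\tau\Upsilon_r\,dr\ \Big|\ \mathcal F_s\Big]\quad\text{on }\{s<\tau\}.$$

Then $\Upsilon_s\le a\,\mathbb Ee^{CE_T}$ on $\{s<\tau\}$.

*Proof.* The $j$-th power of the integral operator maps the constant $1$ to

$$\mathbb E[(\tau-s)^j\mid\mathcal F_s]/j!\le\mathbb E[E_T^j]/j!.\tag{2.3}$$

Iterate the hypothesis and use Lemma 2.1. ∎

By (2.3) and Picard iteration, a backward equation with bounded data and a generator Lipschitz in $y$ has a unique bounded solution. In particular (2.1) is well defined.

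**Lemma 2.3** (Forward stability)**.** Let $B$ and $N$ be a Brownian motion and a Poisson random measure for a filtration $\{\mathcal H_s\}$. Let $dX=\mathsf b\,ds+\sigma(X)dB+\int\Gamma\,N(dz,ds)$, where $\mathsf b$ is bounded, $|\Gamma|\le\rho$, and $\sigma$ is bounded and Lipschitz. Let $X'$ satisfy the same equation with $\mathsf b',\Gamma'$. Suppose that

$$|\mathsf b-\mathsf b'|+\int|\Gamma-\Gamma'|\,d\Pi\le\ell|X-X'|+\Upsilon\quad\text{a.e.},$$

with $\Upsilon$ bounded. Then, for $r\le s$,

$$\mathbb E\big[|X_s-X_s'|\,\big|\,\mathcal H_r\big]\le e^{\ell(s-r)}|X_r-X'_r|+\mathbb E\Big[\int_r^se^{\ell(s-q)}\Upsilon_q\,dq\ \Big|\ \mathcal H_r\Big].$$

*Proof.* Apply Itô's formula to $((X-X')^2+\epsilon^2)^{1/2}$. This is a $1$-Lipschitz function of $X-X'$, and the second-order term is at most $\epsilon\operatorname{Lip}(\sigma)^2/2$. Let $\epsilon\to0$ and apply the classical Grönwall inequality. ∎

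We apply this lemma with the whole path of the clock included in $\mathcal H_0$, which allows the choice $s=\tau$. This is the conditioning used in [4]. Here it serves for forward estimates only.

### 2.2 Duality

A solution of (1.1) is constant wherever $E$ is. For $Y$, the reason is that $\mathbb E[\,\cdot\mid\mathcal G_t]$ is an $\{\mathcal F_s\}$-martingale evaluated at $s=E_t$. Moreover, $D_{E_t}=t$ for $dE$-a.e. $t$.

The change-of-variable formula $\int_0^tG_r\,dZ_{E_r}=\int_0^{E_t}G_{D_{s-}}dZ_s$ holds for semimartingales $Z$ and predictable integrands $G$ [12, Theorem 3.1]. It shows that the solutions of (1.1) are exactly the time changes by $E$ of the solutions of the following system with $t=0$:

$$
\begin{cases}
dX_s=b(D^t_s,X_s,Y_s)\,ds+\sigma(X_s)\,dB_s+\displaystyle\int\gamma(D^t_{s-},X_{s-},Y_{s-},z)\,N(dz,ds),\quad X_0=x,\\[2mm]
Y_s=\mathbb E\Big[\phi(X_\tau)+\displaystyle\int_s^\tau g(D^t_r,X_r,Y_r)\,dr\ \Big|\ \mathcal F_s\Big],\qquad 0\le s\le\tau .
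\end{cases}\tag{2.4}
$$

System (2.1) is transformed in the same way. All proofs below take place in operational time.

By Lemma 2.2, every solution satisfies $|Y|\le A_0$, where $A_0$ depends only on $T$, the clock and the bounds in Assumption 2.2(i). Composing the coefficients with the projection of $y$ onto $\{|y|\le A_0\}$ preserves those bounds, so it does not change the set of solutions. We also freeze the coefficients for $t\ge T$. We may therefore assume that $g$ is bounded and that, for some $K\ge1$,

$$|b-b'|+|g-g'|+\int|\gamma-\gamma'|\,d\Pi\le K\big(|t-t'|\wedge T+|x-x'|+|y-y'|\big).\tag{2.5}$$

Here primes on coefficients denote evaluation at $(t',x',y')$.

## 3 Well-posedness and the stochastic maximum principle

### 3.1 Coupling method

Assumptions 2.1 and 2.2 hold throughout this subsection. Define

$$\mathcal LF(\xi)=\int_0^\infty[F(\xi+r)-F(\xi)]\,n(r)\,dr,$$

$$\mathcal CF(\xi)=\int_0^\infty[F((\xi-r)^+)-F(\xi)]\,n(r)\,dr+\int_0^\infty[F(\xi+r)-F(\xi)]\,[n(r)-n(r+\xi)]\,dr .$$

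The operator $\mathcal L$ is the generator of $D$. The operator $\mathcal C$ will describe the gap between two coupled copies of $D$. For $\varepsilon>0$ and $0<\delta<R$, put

$$\omega(\xi)=\varepsilon\int_\delta^R\frac{\xi\wedge q}{m(q)}\,\nu(dq),\qquad\beta(\xi)=k(\xi\vee\delta).\tag{3.1}$$

The function $\omega$ is concave, nondecreasing, Lipschitz, and constant on $[R,\infty)$.

**Lemma 3.1.**

(i) $\mathcal L\omega\le\varepsilon\beta$ on $[0,\infty)$.

(ii) $\mathcal C\omega\le-\frac12\beta\omega$ on $(0,R)$.

(iii) For fixed $\varepsilon$ and $R$, we have $\omega(R)\to\infty$ as $\delta\downarrow0$.

*Proof.* Let $F_q(\xi)=\xi\wedge q$. Then $\mathcal LF_q(\xi)=m((q-\xi)^+)\le m(q)\mathbf 1_{\{q>\xi\}}$. Integration in $q$ gives (i).

For (ii), we first show that

$$\mathcal CF_q(\xi)\le-(\xi\wedge q)\,k(\xi\vee q).\tag{3.2}$$

If $\xi\ge q$, the second integral in $\mathcal C$ vanishes and the first is at most $-qk(\xi)$. If $\xi<q$, the first integral equals $-m(\xi)$ and the second equals

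$$\int_0^{q-\xi}[k(r)-k(r+\xi)]\,dr=m(q-\xi)-m(q)+m(\xi).$$

Their sum is at most $-\xi k(q)$, which proves (3.2).

Let $\xi'=\xi\vee\delta$. For $q\in(\delta,\xi')$ we have $k(\xi\vee q)=\beta(\xi)$. On $(\xi',R)$, both $k$ and $1/m$ are nonincreasing, and the $\nu$-average of $k$ is $(k(\xi')+k(R))/2$. Chebyshev's integral inequality gives

$$\int_{\xi'}^R\frac km\,d\nu\ge\frac{\beta(\xi)}2\int_{\xi'}^R\frac{d\nu}m .$$

Integrating (3.2) over these two ranges proves (ii).

For (iii), $m$ is increasing and concave, so $q/m(q)\ge(q\wedge r)/m(r)$ for all $q,r>0$. Also $\int(q\wedge r)\,\nu(dq)=m(r)\ge rk(r)$. Hence, for $r<R$,

$$\int_0^R\frac q{m(q)}\,\nu(dq)\ge1-\frac{rk(R)}{m(r)}\ge1-\frac{k(R)}{k(r)} .$$

Letting $r\downarrow0$, we see that the integral is at least $1$ for every $R>0$. It must therefore diverge at the origin. ∎

We now fix the constants, in the order listed. Put

$$A=\|\phi\|+\|g\|\,\mathbb E[E_T],\qquad L_0=\|\phi'\|+1,\qquad\lambda_0=K(1+L_0),$$

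$$M=\|g\|+\Big(\|b\|+\int\rho\,d\Pi\Big)\|\phi'\|+\tfrac12\|\sigma\|^2\|\phi''\| .$$

Choose $a\in(0,T)$ such that

$$\mathbb E\big[(\|\phi'\|+\lambda_0E_a)\,e^{\lambda_0E_a}\big]\le L_0 .\tag{3.3}$$

The behaviour near the terminal time is controlled by

$$\chi(t)=M\,\mathbb E\int_0^{\tau_t}e^{\lambda_0s}\,ds .$$

This function is nonincreasing and vanishes on $[T,\infty)$. By Lemma 2.1 it is continuous, and locally Lipschitz on $[0,T)$. Let $C_\chi$ be its Lipschitz constant on $[0,T-a]$, and let $M_1=M+\lambda_0\chi(0)$.

By the Markov property, $e^{\lambda_0s}\chi(D^t_s)+M\int_0^{s\wedge\tau}e^{\lambda_0r}dr$ is a martingale. Integration by parts and (2.2) give

$$\mathcal L\chi=-M-\lambda_0\chi\ \text{ on }[0,T),\qquad \mathbb E|\chi(D^t_\theta)-\chi(t)|\le M_1\mathbb E\theta\tag{3.4}$$

for every bounded stopping time $\theta$.

Since $\int(1\wedge\lambda\rho)\,d\Pi=o(\lambda)$ as $\lambda\to\infty$, we can choose $\lambda>8\operatorname{Lip}(\sigma)/c$ with

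$$\min\Big\{\frac{c^2\lambda^2}{32e}-\|b\|\lambda,\ \frac{c\lambda}{2e}\Big\}\ge1+\int(1\wedge\lambda\rho)\,d\Pi .\tag{3.5}$$

Set $P_0=1+6A+M+M_1$ and $\varepsilon=1/(8K\lambda)$. Choose first $R$, and then $\delta$ by Lemma 3.1(iii), so that

$$k(R)>\max\{4\lambda_0,\ 8K(1+\lambda P_0)\},\qquad\omega(R)\ge\max\{2A,\ (1+C_\chi)R\}.\tag{3.6}$$

Finally, put

$$L=\max\{L_0,\ \lambda(P_0+\varepsilon k(\delta))\},\qquad\Theta(t,t')=\omega(|t-t'|)+|\chi(t)-\chi(t')| .$$

Let $\mathcal K$ be the set of functions $w:[0,\infty)\times\mathbb R\to\mathbb R^d$ such that:

- $|w|\le A$, and $w(t,\cdot)=\phi$ for $t\ge T$;
- $|w(t,x)-w(t',x)|\le\Theta(t,t')$ for all $t,t',x$;
- $w(t,\cdot)$ is $L$-Lipschitz for every $t$, and $L_0$-Lipschitz for $t\ge T-a$.

This set contains $w\equiv\phi$ and is closed under uniform convergence. For $w\in\mathcal K$, write $b^w(t,x)=b(t,x,w(t,x))$, and define $g^w,\gamma^w$ likewise. The *$w$-trajectory* from $(t,x)$ is the solution $X$, defined for all $s\ge0$, of the forward equation in (2.4) with $Y_s=w(D^t_s,X_s)$. Set

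$$\mathcal Tw(t,x)=\mathbb E\Big[\phi(X_\tau)+\int_0^\tau g^w(D^t_s,X_s)\,ds\Big].$$

This is a Markovian iteration of the kind used in [2]. In the next three lemmas, $w\in\mathcal K$ is fixed and $u=\mathcal Tw$.

**Lemma 3.2.** The function $u$ is uniformly continuous, $|u|\le A$, and $|u(t,x)-\phi(x)|\le\chi(t)$. For $t\ge T-a$, the function $u(t,\cdot)$ is $L_0$-Lipschitz. Along the $w$-trajectory,

$$|u(t,x)-\mathbb Eu(D^t_\theta,X_\theta)|\le M\,\mathbb E\theta\tag{3.7}$$

for every $t\ge0$ and every bounded stopping time $\theta$. For fixed $t<T$, uniformly in $x$,

$$u(t,x)=\mathbb Eu(D^t_s,X_s)+s\,g^w(t,x)+o(s)\qquad(s\downarrow0).\tag{3.8}$$

*Proof.* The bound $|u|\le A$ is immediate. By Itô's formula, $\phi(X)$ is a martingale plus a drift whose rate is at most $M-\|g\|$. Hence $|u-\phi|\le M\mathbb E\tau\le\chi$.

For $t\ge T-a$, Lemma 2.3 applies with $\ell=\lambda_0$, and (3.3) gives the Lipschitz constant $L_0$. With $\ell=K(1+L)$, the same argument gives a finite Lipschitz constant valid for all $t$.

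Next let $X,X'$ start from $(t,x),(t',x)$, where $t<t'$, and use the same $D$. Conditionally on $D$, Lemma 2.3 bounds the mean of $|X_s-X'_s|$ by

$$Kse^{\ell s}\Big(t'-t+\sup_{r\ge0}\Theta(t+r,t'+r)\Big).$$

The conditional mean of $|X_{\tau_t}-X_{\tau_{t'}}|$ is at most $C(\tau_t-\tau_{t'})+C(\tau_t-\tau_{t'})^{1/2}$. The paths of $E$ are uniformly continuous on $[0,T]$, and $E_T$ has all exponential moments. Thus $u$ is uniformly continuous.

By the Markov property, $u(D^t_s,X_s)$ is a martingale plus a drift of rate $-g^w$ before $\tau$. After $\tau$ it equals $\phi(X_s)$. The drift rate is therefore always bounded by $M$, which gives (3.7). Finally, $\mathbb P(\tau\le s)\to0$ when $t<T$, and $g^w$ is uniformly continuous. This gives (3.8). ∎

Let

$$\eta=\sup_{t,t',x}\big(|u(t,x)-u(t',x)|-\Theta(t,t')\big)\in[0,2A].$$

Our aim is to prove that $\eta=0$. The next lemma converts regularity in time into regularity in space, by letting one of two points move towards the other.

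**Lemma 3.3** (Transfer estimate)**.** For all $(t_1,x_1)$ and $(t_2,x_2)$,

$$|u(t_1,x_1)-u(t_2,x_2)|\le\Theta(t_1,t_2)+\eta+\lambda\big(P_0+\varepsilon\beta(|t_1-t_2|)\big)|x_1-x_2| .$$

*Proof.* Fix $\xi_0\ge0$, and put $P=P_0+\varepsilon\beta(\xi_0)$ and $\psi(h)=1-e^{-\lambda h}$. For $\zeta\ge\xi_0\vee|t_1-t_2|$, define

$$\Psi(t_1,x_1,t_2,x_2,\zeta)=|u(t_1,x_1)-u(t_2,x_2)|-\omega(\zeta)-|\chi(t_1)-\chi(t_2)|-\eta-P\psi(|x_1-x_2|).$$

It suffices to prove that $S:=\sup\Psi\le0$. Indeed, we may then take $\zeta=\xi_0=|t_1-t_2|$ and use $\psi(h)\le\lambda h$.

Suppose $S>0$. Consider any point with $\Psi>S/2$, and let $h=|x_1-x_2|$. We have $\Psi\le|u(t_2,x_1)-u(t_2,x_2)|$. By uniform continuity, $h\ge h_1$ for some $h_1>0$ independent of the point. Also $h\le1/(2\lambda)$, because $P\psi(1/(2\lambda))\ge2A$.

Let $I$ be the interval of length $2/\lambda$ centred at $(x_1+x_2)/2$. The oscillation of $\sigma$ on $I$ is at most $c/4$. So either $|\sigma|\ge c/4$ on $I$, or $|\sigma|\le c/2$ on $I$. In the second case (1.2) gives $|b|\ge c/2$ on $[0,\infty)\times I\times\mathbb R^d$, and $b$ has constant sign there. Since $\Psi$ is symmetric in the two points, we may then assume that $b$ points from $x_1$ towards $x_2$.

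Let $X$ be the $w$-trajectory from $(t_1,x_1)$, and let

$$\theta=1\wedge\inf\{s:|X_s-x_1|\ge h_1/2\}.$$

Since $\mathbb E\sup_{r\le s}|X_r-x_1|\le C\sqrt s$ for $s\le1$, we have $\mathbb E\theta\ge\theta_0>0$, with $\theta_0$ independent of the point.

Before $\theta$, we have $X_s\in I$ and $h_1/2\le|X_s-x_2|\le1/\lambda$. Apply Itô's formula to $\psi(|X_s-x_2|)$. The jumps contribute at most $\int(1\wedge\lambda\rho)\,d\Pi$ to its drift. The other terms contribute at most $\|b\|\lambda-c^2\lambda^2/(32e)$ in the first case, and at most $-c\lambda/(2e)$ in the second. By (3.5),

$$\mathbb E\psi(|X_\theta-x_2|)\le\psi(h)-\mathbb E\theta .$$

Lemma 3.1(i) gives $\mathbb E\omega(\zeta+D_\theta)\le\omega(\zeta)+\varepsilon\beta(\xi_0)\mathbb E\theta$. The point $(t_1+D_\theta,X_\theta,t_2,x_2,\zeta+D_\theta)$ lies in the domain of $\Psi$. Combining these facts with (3.4) and (3.7), we obtain

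$$
\begin{aligned}
\Psi(t_1,x_1,t_2,x_2,\zeta)&\le\mathbb E\Psi(t_1+D_\theta,X_\theta,t_2,x_2,\zeta+D_\theta)+\big(M+M_1+\varepsilon\beta(\xi_0)-P\big)\mathbb E\theta\\
&\le S-\theta_0 .
\end{aligned}
$$

This holds at every point where $\Psi>S/2$, contradicting the definition of $S$. ∎

**Lemma 3.4** (Invariance)**.** We have $\eta=0$ and $u\in\mathcal K$.

*Proof.* Suppose $\eta>0$. By Lemma 3.2, the function $\sup_x|u(t,x)-u(t',x)|-\Theta(t,t')$ is continuous, and it is nonpositive when $t\vee t'\ge T$. It therefore attains the value $\eta$ at some pair $t<t'<T$. The gap $\xi=t'-t$ is smaller than $R$, because $\omega(R)\ge2A$. By concavity and (3.6),

$$(1+C_\chi)\,\xi\le\omega(\xi),\qquad\beta(\xi)\ge k(R).\tag{3.9}$$

Take a driftless two-dimensional Lévy process $(D,D')$, independent of $(B,N)$, whose Lévy measure $\Lambda$ has the following three parts.

| Jump | Intensity | Gap after this jump from $(t,t')$ |
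|---|---|---|
| $(r,0)$ | $\mathbf 1_{\{r<\xi\}}\,n(r)\,dr$ | $\xi-r$ |
| $(r+\xi,r)$ | $n(r+\xi)\,dr$ | $0$ |
| $(0,r)$ | $[n(r)-n(r+\xi)]\,dr$ | $\xi+r$ |

Each component has the law of the original subordinator. None of these jumps reverses the order of $t$ and $t'$. With $Z_s=(t+D_s,t'+D'_s)$, it follows from (2.2), Lemma 3.1(ii) and (3.4) that

$$
\begin{aligned}
\lim_{s\downarrow0}\frac{\mathbb E\Theta(Z_s)-\Theta(t,t')}s&=\mathcal C\omega(\xi)+\mathcal L\chi(t)-\mathcal L\chi(t')\\
&\le-\tfrac12\beta(\xi)\omega(\xi)-\lambda_0\big(\chi(t)-\chi(t')\big).
\end{aligned}\tag{3.10}
$$

Define a bounded continuous function $p$ as follows. If $t'\ge T-a$, let $p\equiv L_0$. Otherwise let $p(t_1,t_2)=\lambda(P_0+\varepsilon\beta(|t_1-t_2|))$. By Lemmas 3.2 and 3.3,

$$|u(t_1,x_1)-u(t_2,x_2)|\le\Theta(t_1,t_2)+\eta+p(t_1,t_2)|x_1-x_2|\quad\text{whenever }t_2\ge t'.$$

Let $X,X'$ be the $w$-trajectories from $(t,x),(t',x)$, driven by $D,D'$ respectively and by the same $(B,N)$. Then (3.8) and (2.5) give, uniformly in $x$,

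$$|u(t,x)-u(t',x)|\le\mathbb E\Theta(Z_s)+\eta+\mathbb E\big[p(Z_s)|X_s-X'_s|\big]+sK\big(\xi+\Theta(t,t')\big)+o(s).$$

By Lemma 2.3, conditionally on both clocks,

$$\mathbb E\big[|X_s-X'_s|\ \big|\ D,D'\big]\le Ke^{K(1+L)s}\int_0^s\big(|Z^1_r-Z^2_r|\wedge T+\Theta(Z_r)\big)\,dr .$$

Insert this bound and take the supremum over $x$, so that the left side becomes $\Theta(t,t')+\eta$. Subtract this quantity, divide by $s$ and let $s\downarrow0$. Bounded convergence and (3.10) yield

$$\tfrac12\beta(\xi)\omega(\xi)+\lambda_0\big(\chi(t)-\chi(t')\big)\le K\big(1+p(t,t')\big)\big(\xi+\omega(\xi)+\chi(t)-\chi(t')\big).$$

If $t'\ge T-a$, then $K(1+p)=\lambda_0$ and the terms in $\chi$ cancel. Since $0<\xi\le\omega(\xi)$, we obtain $\beta(\xi)\le4\lambda_0$.

If $t'<T-a$, then $\xi+\chi(t)-\chi(t')\le\omega(\xi)$ by (3.9). Therefore

$$\tfrac12\beta(\xi)\le2K(1+\lambda P_0)+2K\lambda\varepsilon\beta(\xi)=2K(1+\lambda P_0)+\tfrac14\beta(\xi),$$

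that is, $\beta(\xi)\le8K(1+\lambda P_0)$.

Both conclusions contradict (3.6) and (3.9). Hence $\eta=0$. Lemma 3.3 with $t_1=t_2$ now shows that $u(t,\cdot)$ is $L$-Lipschitz. The other properties defining $\mathcal K$ are in Lemma 3.2. ∎

### 3.2 Main results

**Theorem 3.1** (Restoration of uniqueness)**.** Let Assumptions 2.1 and 2.2 hold, and let $T>0$ be arbitrary. For every $(t,x)$, system (2.4) has exactly one solution. It satisfies $Y_s=u(D_s^t,X_s)$ for a bounded continuous function $u$. This function is Lipschitz in $x$ uniformly in $t$, and locally Lipschitz in $t\in[0,T)$ uniformly in $x$.

In particular, (1.1) has exactly one solution, and $Y_t=u(t,X_t)$ for $dE$-a.e. $t$.

*Proof.* Let $Y$ be any bounded adapted càdlàg process, and let $X$ solve the forward equation in (2.4). Let $\hat Y$ be the right side of the backward equation. For $w\in\mathcal K$, put $\Upsilon_r=|Y_r-w(D^t_r,X_r)|$.

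Compare $X$ with the $w$-trajectory started from $X_s$ at time $s$. Lemma 2.3 applies with $\ell=K(1+L)$ and error term $K\Upsilon$. Together with the Markov property, it gives on $\{s<\tau\}$

$$
\begin{aligned}
|\hat Y_s-\mathcal Tw(D^t_s,X_s)|&\le C\,\mathbb E\Big[\int_s^\tau e^{C(\tau-r)}\Upsilon_r\,dr\ \Big|\ \mathcal F_s\Big]\\
&\le C'\,\mathbb E\Big[\int_s^\tau\Upsilon_r\,dr\ \Big|\ \mathcal F_s\Big].
\end{aligned}\tag{3.11}
$$

The last step uses $\mathbb E[e^{C(\tau-r)}\mid\mathcal F_r]\le\mathbb Ee^{CE_T}$ on $\{r<\tau\}$. The constant $C'$ does not depend on $w$ or $Y$.

Take $s=0$ and let $X$ be the $w'$-trajectory, where $w'\in\mathcal K$. Then

$$\|(\mathcal Tw-\mathcal Tw')(t,\cdot)\|\le C'\,\mathbb E\int_0^\tau\|(w-w')(D^t_r,\cdot)\|\,dr .$$

Lemma 3.4 allows us to iterate this inequality. By (2.3),

$$\|\mathcal T^jw-\mathcal T^jw'\|\le2A\,\mathbb E[(C'E_T)^j]/j!,$$

and the right side is summable. Hence $\mathcal T^jw$ converges uniformly to a fixed point $u\in\mathcal K$. By the Markov property, the $u$-trajectory and $Y=u(D^t,X)$ solve (2.4).

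If $(X,Y)$ is any solution, then $\hat Y=Y$. Apply (3.11) with $w=u$. Lemma 2.2 gives $\Upsilon=0$, so $X$ is the $u$-trajectory and $Y=u(D^t,X)$. ∎

**Corollary 3.1** (Absence of shocks)**.** If in addition $\sigma=\gamma=0$, then $u(t,\cdot)\in C^1$ for every $t<T$, and

$$\int_0^\infty[u(t+r,x)-u(t,x)]\,\nu(dr)+b(t,x,u)\,u_x+g(t,x,u)=0,\qquad u=\phi\ \text{ for }t\ge T .$$

For the stable clock this is the system $\partial_t^\alpha u=b\,u_x+g$ with a Caputo derivative, written in reversed time.

*Proof.* Fix $t<T$ and put $F_x(r)=u(t+r,x)-u(t,x)$. Then $|F_x(r)|\le C(r\wedge1)$, and $|F_{X_s}(D_s)-F_x(D_s)|\le C(s\wedge D_s)$. By (2.2), $s^{-1}\mathbb EF_{X_s}(D_s)\to\int F_x\,d\nu$.

Also $(X_s-x)/s\to b^u(t,x)$ boundedly. So (3.8) gives the equation at every $x$ where $u(t,\cdot)$ is differentiable. Since $|b|\ge c$, the derivative $u_x$ agrees a.e. with a continuous function of $x$, and the claim follows. ∎

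**Theorem 3.2** (Sharpness)**.** Let $d=1$, $g=\sigma=0$ and $x=0$. In each of the following cases there are a Lipschitz $b=b(y)$ and a $\phi\in C_b^\infty$ for which the system has at least two solutions.

(a) $D$ is any subordinator with $\kappa>0$, $\gamma=\gamma(z)$ is any element of $L^1(\Pi)$, $T$ is sufficiently small, and $1\le b\le3$.

In the remaining cases Assumption 2.1 holds, $\gamma=0$, and $T$ is arbitrary.

(b) The path of $D$ is added to $\mathcal F_0$, and $1\le b\le3$.

(c) Condition (1.2) is dropped, and $0\le b\le1$.

(d) The forward state is two-dimensional, and both components of $b$ lie in $[1,2]$.

*Proof.* In (a), (b) and (c) we take $b$ and $\phi$ nondecreasing. Solutions correspond to fixed points of the order-preserving map

$$(\mathcal MY)_s=\mathbb E\Big[\phi\Big(\int_0^\tau b(Y_r)\,dr+\int_0^\tau\!\!\int\gamma\,N(dz,dr)\Big)\ \Big|\ \mathcal F_s\Big].$$

If $\mathcal M\underline Y\ge\underline Y$, the iterates increase to a solution lying above $\underline Y$, by monotone convergence. The same holds with the inequalities reversed.

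Let $J_s=D_s-\kappa s+\int_0^s\int|\gamma|\,N(dz,dr)$. For $\epsilon>0$, put $G_s=\{J_r\le\epsilon r\text{ for all }r\le s\}$. By (2.2), $\mathbb P(G_{s_0})\ge3/4$ when $s_0$ is small. Independence of increments then gives

$$\mathbb P(G_{s_0}\mid\mathcal F_s)\ge3/4\quad\text{on }G_s .\tag{3.12}$$

(a) Let $b(y)=2+y$ on $[-1,1]$, extended by constants. Choose $\epsilon\le1/4$ with $(5/2-\epsilon)\kappa\ge2(\kappa+\epsilon)$. Let $T$ be so small that (3.12) holds with $s_0=T/\kappa$. Take $\phi=-1$ on $(-\infty,7s_0/4]$ and $\phi=1$ on $[2s_0,\infty)$.

Put $\underline Y_s=1/2$ on $G_s$ and $\underline Y_s=-1$ elsewhere, and let $\overline Y=-\underline Y$. On $G_{s_0}$ we have $T/(\kappa+\epsilon)\le\tau\le s_0$. On this event, the argument of $\phi$ is at least $2s_0$ for $\underline Y$ and at most $7s_0/4$ for $\overline Y$. By (3.12), $\mathcal M\underline Y\ge\underline Y$ and $\mathcal M\overline Y\le\overline Y$. So one solution has $Y_0\ge1/2$ and another has $Y_0\le-1/2$.

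(b) Keep the same $b$, and choose $s_1>0$ with $\mathbb P(s_1\le\tau\le2s_1)>0$. Take $\phi=-1$ on $(-\infty,2s_1]$ and $\phi=1$ on $[3s_1,\infty)$. The least and greatest roots of $y=\phi(\tau b(y))$ are monotone functions of $\tau$. They are $\mathcal F_0$-measurable, so each defines a solution with $Y$ constant in time. They equal $-1$ and $1$ on $\{s_1\le\tau\le2s_1\}$.

(c) Let $b(y)=y^+\wedge1$ and $\epsilon=1$, and choose $s_0<T$ so that (3.12) holds. Take $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[s_0/2,\infty)$. Then $Y\equiv0$ is a solution. On $G_{s_0}$ we have $\tau>s_0$. Hence $\underline Y_s=\frac12\mathbf 1_{G_s}\mathbf 1_{\{s\le s_0\}}$ satisfies $\mathcal M\underline Y\ge\underline Y$, which gives a solution with $Y_0\ge1/2$.

(d) With the data of (c), use the drift $(1+b(y),\,1)$ and the terminal function $\phi(x^1-x^2)$. ∎

Theorems 3.1 and 3.2(a) prove the dichotomy stated in the introduction. In (d) the second coordinate is $E_t$ itself. So Theorem 3.1 also fails if the data may depend explicitly on $E_t$.

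We return to Problem 2.1, in operational time. For a control $v$, the adjoint process is the bounded solution of

$$Q^v_s=\mathbb E\Big[\phi'(X^v_\tau)+\int_s^\tau\big(H_x+l_y\,Q^v_r\big)\,dr\ \Big|\ \mathcal F_s\Big],\tag{3.13}$$

where the derivatives are evaluated along $(D_r,X^v_r,Y^v_r,Q^v_r,v_r)$. The maximum condition is

$$v_s=\hat v(D_s,X_s^v,Y_s^v,Q_s^v)\qquad ds\otimes d\mathbb P\text{-a.e. on }\{s<\tau\}.\tag{3.14}$$

**Theorem 3.3** (Necessary and sufficient condition)**.** Let Assumptions 2.1 and 2.3 hold. Then Problem 2.1 has exactly one optimal control, and a control is optimal if and only if it satisfies (3.14). The value function $V(t,x)$ has a derivative $V_x$ that is Lipschitz in $x$, uniformly in $t$. In calendar time, the optimal control is the feedback

$$v(t)=\hat v\big(t,X_t,V(t,X_t),V_x(t,X_t)\big).$$

*Proof.* Substituting (3.14) into the state and adjoint equations gives a system (2.4) with backward variable $(Y,Q)$. It satisfies Assumption 2.2. By Theorem 3.1, from each $(t,x)$ exactly one control satisfies (3.14), and along it $(Y,Q)=(V,W)(D^t,X)$. The functions $V,W$ are bounded, continuous and Lipschitz in $x$. We show that $V_x=W$, and then that this control is the only optimal one.

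*Step 1: $V_x=W$.* Let $(X,Y,Q,v)$ and $(X',Y',Q',v')$ be these solutions from $(t,x)$ and $(t,x+h)$. The noise is additive, so $X'-X$ is absolutely continuous. All four differences are bounded pathwise by $C|h|e^{Cs}$.

Put $\Xi=Y'-Y-Q(X'-X)$. By integration by parts, $\Xi_s+\int_0^s\mathsf a_r\,dr$ is a martingale on $[0,\tau]$, where

$$\mathsf a=H(D^t,X',Y',Q,v')-H(D^t,X,Y,Q,v)-(H_x+l_yQ)(X'-X).$$

Lemma 2.1 supplies the integrability. The maximum condition gives $H(D^t,X,Y,Q,v)\ge H(D^t,X,Y,Q,v')$. Since $H_x$ and $l_y$ are Lipschitz, Taylor's formula yields

$$\mathsf a_s\le l_y\,\Xi_s+Ch^2e^{Cs},\qquad|\Xi_\tau|\le Ch^2e^{C\tau}.$$

Multiply $\Xi_s$ by $\exp\int_0^sl_y\,dr$ and take expectations. This gives $\Xi_0\le Ch^2$. Exchanging the two starting points and using the Lipschitz continuity of $W$, we obtain

$$|V(t,x+h)-V(t,x)-W(t,x)h|\le Ch^2 .\tag{3.15}$$

*Step 2: verification.* Let $\hat f(t,x)$ and $\hat l(t,x)$ denote $f$ and $l$ evaluated at $y=V(t,x)$ and at the feedback $\hat v(t,x,V,W)$. Let $v$ be any control. Write $X=X^v$ and $\mathsf d_r=\hat f(D_r,X_r)-f(D_r,X_r,v_r)$. We claim that, on $\{s<\tau\}$,

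$$V(D_s,X_s)=\mathbb E\Big[\phi(X_\tau)+\int_s^\tau\big(\hat l(D_r,X_r)+W(D_r,X_r)\,\mathsf d_r\big)\,dr\ \Big|\ \mathcal F_s\Big].\tag{3.16}$$

Fix $\Delta\in(0,1)$ and put $s_j=(s+j\Delta)\wedge\tau$. Let $X^j$ be the feedback trajectory started from $X_{s_j}$ at time $s_j$. On $[s_j,s_{j+1}]$ we have pathwise

$$X^j_r-X_r=\int_{s_j}^r\mathsf d_q\,dq+O(\Delta^2).$$

The backward equation along $X^j$, combined with (3.15), gives

$$V(D_{s_j},X_{s_j})=\mathbb E\Big[V(D_{s_{j+1}},X_{s_{j+1}})+\int_{s_j}^{s_{j+1}}\big(\hat l(D_r,X_r)+W(D_{s_{j+1}},X_{s_{j+1}})\,\mathsf d_r\big)dr\ \Big|\ \mathcal F_{s_j}\Big]$$

up to an error of at most $C\Delta^2\mathbf 1_{\{s_j<\tau\}}$. There are at most $1+\tau/\Delta$ nontrivial steps. Sum over $j$ and let $\Delta\to0$. Right-continuity and dominated convergence prove (3.16).

The integrand in (3.16) equals $l(D,X,V,v)+\Upsilon$, where

$$\Upsilon=\max_{\mathcal U}H(D,X,V,W,\cdot)-H(D,X,V,W,v)\ge0 .$$

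Write $l(D,X,V,v)-l(D,X,Y^v,v)=\mu\,(V-Y^v)$ with $\mu$ bounded and progressive. Subtracting the equation for $Y^v$ from (3.16) gives

$$V(0,x)-Y_0^v=\mathbb E\int_0^\tau e^{\int_0^s\mu_r\,dr}\,\Upsilon_s\,ds\ \ge0 .$$

Equality holds exactly when $\Upsilon=0$ a.e., that is, when $v$ is the feedback control. This is the unique control satisfying (3.14). The same argument applies from any starting time, so $V$ is the value function. ∎

Theorem 3.3 is false for the ordinary clock $E_t=t$. Take $x=0$, $\sigma=\gamma=0$, $f=v\in[1,3]$ and $l=-\frac12(v-2)^2$. Choose $\phi$ with $\phi'(2T)=0$ and $T\phi''(2T)>1$. Then $v\equiv2$ satisfies (3.14), but every other constant control sufficiently close to $2$ is better.

## 4 Application to a cash management problem

A firm operates on the business clock $E$ and raises cash at a rate $v(t)\in[v_0,v_1]$, where $v_0>0$. Its cash and utility satisfy

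$$
\begin{cases}
dX_t^v=v(t)\,dE_t+\sigma\,dB_{E_t}+\displaystyle\int\gamma(z)\,N(dz,dE_t),\\[2mm]
Y^v_t=\mathbb E\Big[\phi(X^v_T)-\displaystyle\int_t^T\Big(\mu Y^v_r+\tfrac12\big(v(r)-\vartheta(r)\big)^2\Big)dE_r\ \Big|\ \mathcal G_t\Big].
\end{cases}\tag{4.1}
$$

Here $\sigma,\mu\ge0$ are constants, $\gamma\in L^1(\Pi)$ describes sudden payments, and $\vartheta$ is a Lipschitz benchmark. The terminal reward in [4] is linear. Ours is any $\phi\in C_b^3$, for instance an S-shaped bonus for meeting a cash target. Let $\operatorname{proj}$ be the projection onto $[v_0,v_1]$.

**Problem 4.1.** Maximize $Y_0^v$ subject to (4.1).

**Proposition 4.1.** Under Assumption 2.1, the equation

$$v(t)=\operatorname{proj}\Big(\vartheta(t)+\mathbb E\big[e^{-\mu(E_T-E_t)}\phi'(X_T^v)\ \big|\ \mathcal G_t\big]\Big)\qquad dE\otimes d\mathbb P\text{-a.e.}$$

has exactly one admissible solution. It is the unique optimal strategy for Problem 4.1, and it is a feedback that is Lipschitz in the current cash level.

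*Proof.* Assumption 2.3 holds with $\hat v=\operatorname{proj}(\vartheta+q)$. The conditional expectation above is the solution of (3.13) in calendar time. Apply Theorem 3.3. ∎

Now suppose that a continuum of identical firms share the clock and the noise. Terminal cash is valued at a price $\pi(X_T^{\bar v})$, where $\bar v$ is the population's strategy and $\pi\in C_b^2$. Call $\bar v$ an *equilibrium* if it maximizes

$$v\mapsto\mathbb E\Big[\pi(X_T^{\bar v})\,X^v_T-\frac12\int_0^T\big(v(t)-\vartheta(t)\big)^2\,dE_t\Big].$$

Common Brownian noise is known to restore uniqueness in games of a similar kind [7]. A common clock can do so even when $\sigma=0$.

**Proposition 4.2.** Under Assumption 2.1 there is exactly one equilibrium. If instead $\kappa>0$, $\sigma=0$, $[v_0,v_1]=[1,3]$ and $\vartheta\equiv2$, then for every sufficiently small $T$ some price function $\pi$ admits at least two equilibria.

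*Proof.* In operational time, let $Y_s=\mathbb E[\pi(X^{\bar v}_\tau)\mid\mathcal F_s]$. Up to a term independent of $v$, the objective equals

$$\mathbb E\int_0^\tau\Big(v_sY_s-\tfrac12\big(v_s-\vartheta(D_s)\big)^2\Big)ds .$$

Its unique maximizer is $v_s=\operatorname{proj}(\vartheta(D_s)+Y_s)$. Equilibria therefore correspond one-to-one to the solutions of (2.4) with $b=\operatorname{proj}(\vartheta(t)+y)$, $g=0$ and $\phi=\pi$. The first claim follows from Theorem 3.1. The second follows from the example in the proof of Theorem 3.2(a), translated by $x$. ∎
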